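# When Does Data Driven Dispatch Help? A Dichotomy and Sharp Rates for Learning without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Li, Pillutla, White, Balcan and Smola proposed learning a balanced dispatch rule from a sample, training $k$ machines without communication, and sending each query to a single machine. Their experiments show higher accuracy than random dispatch, but their theorems concern clustering cost and load. We study the worst-case classification error of this architecture in the realizable PAC model. With $m$ examples per machine, random dispatch has error of order $1/m$.

We prove that every concept class is of one of two kinds. Either no dispatch rule achieves error below $1/(1536m)$, whatever the number of machines and the replication, or a balanced rule without replication achieves $O(k^{-c}/m)$ for some $c>0$ once $m$ is of order $k^3$. The second case holds exactly when harmful distribution shift can be detected by one statistic learned from a bounded number of examples.

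We then find the optimal exponent for linear classifiers. For margin $\gamma<1/2$ in unbounded dimension it is $(1-\sqrt{1-4\gamma^2})/(1+\sqrt{1-4\gamma^2})$, attained in polynomial time. In $\mathbb R^d$ it is $1/\lfloor d/2\rfloor$ for halfspaces and $1/d$ for piecewise linear rules. In particular, in dimensions two and three the isolated machines learn halfspaces at the centralized rate, which no dispatch rule based on unlabeled clustering can achieve.

## 1 Introduction

**Motivation and Overview:** Suppose that $km$ labeled examples must be divided among $k$ machines that never communicate, and that each query is answered by one machine. If the division is random, that machine holds an ordinary sample of size about $m$. Its worst-case error is then of order $1/m$, while a centralized learner achieves order $1/(km)$.

Dick et al. [9] suggested closing this gap by making the division depend on the data. They cluster a small initial sample, which we call the *pilot*, and extend the clustering to a balanced rule for the whole space. Their motivation is that a complicated classifier can be simple on each small region [6]. They prove guarantees for the clustering and its extension, and they support the gain in accuracy by experiments. This leaves open which learning problems benefit from dispatch, by how much, and whether clustering is the right way to obtain the benefit.

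We answer these questions for distribution-free learning without label noise. The principle behind our schemes is to concentrate mistakes. A model trained on the pilot errs on about $k$ of the remaining examples. If these are spread evenly, each machine sees only a constant number of them, too few to correct the model. If they land on a few machines, those machines can correct it. The dispatcher has to arrange this without knowing where the mistakes are.

**Our Contributions:** The pilot has size $m$, the same as the share of one machine. Our upper bounds require $m$ to be at least a polynomial in $k$. Our lower bounds hold for every $m$.

• **A dichotomy for all classes.** Dispatch gains either a power of $k$ or at most a constant factor (Section 3). We characterize the classes that gain by the existence of a simple test for distribution shift. They are closed under finite Boolean combinations, and some classes of VC dimension two are not among them.

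• **The optimal exponent under a margin.** For linear separators with margin $\gamma$, the best error is $k^{-\tau(\gamma)}/m$ up to powers of $\log k$, for an explicit $\tau(\gamma)$ (Section 4). The upper bound does not depend on the dimension, and the machines only run the perceptron. Since $\tau$ takes every value in $(0,1)$, there is no further gap among the possible exponents.

• **Optimal rates in fixed dimension.** For halfspaces in $\mathbb R^d$ the best error is $\Theta(k^{-1/\lfloor d/2\rfloor}/m)$. For rules built from two or more hyperplanes it is $\Theta(k^{-1/d}/m)$ (Section 5).

• **The cost of ignoring labels.** If the dispatch rule does not use the pilot's labels, the best error for halfspaces is $\Theta(k^{-1/d}/m)$. So in the plane, every unlabeled clustering method is a factor of order $\sqrt k$ or more from optimal in the worst case.

**Related Work:** The closest statistical results concern localized kernel methods [7, 20, 22]. They recover centralized regression rates under smoothness or spectral assumptions. Recent analyses of mixtures of experts treat structured regression models [14, 21]. We know of no earlier distribution-free rates or characterization for balanced dispatch.

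Other work splits the data randomly and then aggregates all local models [15, 23], or allows communication during training [4, 8]. The architecture of [9] does neither. Starting independent experts from a common seed model is used in practice [12], and we use it too.

Our shift tests are a restricted, distribution-free relative of testable learning with distribution shift [17]. We borrow the square-root potential of Kearns and Mansour [16], the recentering and spherical hashing used in near neighbor search [3], Gilbert's iteration [11], and the rare-event method for PAC lower bounds [10]. We also use theorems of Borell [5] and Matoušek [18, 19]. Finite planes were identified as an obstacle to partitioning by Alon, Haussler and Welzl [2].

## 2 Balanced Dispatch from Partitions

In this section we define the model and reduce the design of a scheme to the design of a partition.

A concept is a partial function $h$ from a space $\mathcal X$ to $\{\pm1\}$. Allowing partial functions lets us express margin conditions [1]. A *realizable* distribution $(\mu,h)$ draws $x$ from a distribution $\mu$ on the domain of some $h\in\mathcal H$ and labels it $h(x)$. We write $\mu(a)=\int a\,d\mu$.

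All maps are assumed measurable, and procedures are extended arbitrarily to unrealizable inputs. The letters $C,c$ denote positive constants, which depend only on their subscripts.

**Definition 1.** A *$(k,m)$-scheme* works as follows.

1. From a pilot of $m$ labeled examples and random coins, it computes functions $a_1,\dots,a_k:\mathcal X\to[0,1]$ that sum to one.
2. Each of $n=km$ further examples $(x,y)$ is sent independently to machine $i$ with probability $a_i(x)$.
3. A query is routed by the same rule. The chosen machine answers using only the pilot, the coins and its own examples.

The scheme is *balanced* if for every realizable distribution, with probability at least $15/16$, all loads $\mu(a_i)$ lie in $[1/(2k),2/k]$. Its *error* is the probability that it misclassifies a fresh example. Let $R_{\mathcal H}(k,m)$ be the infimum, over balanced schemes, of the worst error over realizable distributions.

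These load bounds are the ones used in the experiments of [9]. To obtain their $p$-fold replication, one can let a group of $p$ machines act as a single machine.

**The base learner:** If $\mathcal H$ has VC dimension at most $V$, the one-inclusion predictor [13, 1] makes at most $V$ leave-one-out mistakes on every realizable finite multiset of examples. We fix any learner $\mathcal A$ that ignores the order of its input and satisfies this bound in expectation, for an integer $V\ge1$. By exchangeability, its error after $j$ examples is at most $V/(j+1)$.

**Lemma 1.** *Let $m\ge Ck^3$. Suppose the first $\lfloor m/2\rfloor$ pilot examples and the coins determine a classifier $f_0$ and a partition $\mathcal P$ of $\mathcal X$ into at most $3k$ cells. Write $\lambda(v)=\mu(v\cap\{f_0\ne h\})$. There is a scheme that violates the load bounds with probability at most $1/(16k)$ and whose error, given $f_0$ and $\mathcal P$, is at most*

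$$3\sum_{v\in\mathcal P}\min\Big\{\lambda(v),\ \frac Vm\Big(\mu(v)+\frac2k\Big)\Big\}.\tag{1}$$

*Its dispatch rule depends only on $\mathcal P$ and on unlabeled pilot points.*

*Proof.* Let $\hat\mu$ be the empirical distribution of the second half of the pilot. Lay the cells along $[0,1]$ as consecutive intervals of lengths $\hat\mu(v)$, possibly zero. Give each machine one of $k$ equal segments of $[0,1]$. To dispatch $x\in v$, draw a uniform point from the interval of $v$ and use the machine that owns it.

Each $a_i$ is constant on cells and has $\hat\mu(a_i)=1/k$. Hence $|\mu(a_i)-1/k|\le\max_U(\mu(U)-\hat\mu(U))$, where $U$ ranges over unions of cells. By Hoeffding's inequality, this maximum exceeds $1/(2k)$ with probability at most $2^{3k}e^{-m/(4k^2)}\le1/(16k)$.

On a query in cell $v$, a machine looks only at its own examples in $v$. If $f_0$ errs on at most $V$ of them, it answers with $f_0$. Otherwise it applies $\mathcal A$ to them.

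Group the $n$ training examples and the query by cell and machine. Consider a group on which $f_0$ makes $b$ mistakes.

- If $b\le V$, there are exactly $b$ leave-one-out mistakes.
- If $b>V$, then $f_0$ is used only when $b=V+1$ and one of its mistakes is left out. The expected number of leave-one-out mistakes is then at most $(V+1)+V$.

In both cases the count is at most $3\min\{b,V\}$. Cell $v$ gives at most $k\hat\mu(v)+2$ groups, and in expectation they contain $(n+1)\lambda(v)$ mistakes of $f_0$. By exchangeability, the error is the expected total count divided by $n+1$. Averaging over $\hat\mu$ and using concavity of the minimum gives (1). ∎

**The replacement coupling:** Our lower bounds compare two runs of a scheme. Let $D,D'$ be distributions of examples with marginals $\mu,\nu$. First run the scheme on $D$. Then mark each of the $m+n$ examples independently with probability $t$, replace the marked ones by fresh draws from $D'$, and run it again. Reuse the coins and the dispatch randomness of the unmarked examples. The second run is a run on $(1-t)D+tD'$.

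If no pilot example is marked, both runs build the same rule and send a given query to the same machine $i$. Condition on this event and on the pilot, the coins, the query and $i$. Each training position then independently changes what machine $i$ sees with probability at most

$$t\,\big(\mu(a_i)+\nu(a_i)\big).\tag{2}$$

If no position does, the two answers agree.

## 3 A Dichotomy for Dispatch

In this section we characterize the classes for which dispatch helps. The condition does not mention machines or loads.

**Definition 2.** An *$(\varepsilon,\beta,s)$-monitor* for $\mathcal H$, where $\beta>0$ and $s\ge 1$, is a randomized map from $s$ labeled examples to a classifier $f$ and a set $T\subseteq\mathcal X$. For every $h\in\mathcal H$ and all distributions $\mu,\nu$ on its domain, when the examples are drawn from $(\mu,h)$ it must satisfy

$$\mathbb E\,\nu(f\ne h)\le\varepsilon\qquad\text{or}\qquad\mathbb E\,|\nu(T)-\mu(T)|\ge\beta .$$

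The class is *monitorable* if it has a $(1/4,\beta,s)$-monitor for some $\beta$ and $s$.

Thus the monitor names one set in advance, and any shift that spoils $f$ must change the mass of that set. Taking $\nu=\mu$ shows that $\mathbb E\mu(f\ne h)\le\varepsilon$. On a randomly labeled shattered set of size $N$, any learner with $s$ examples has error at least $(1-s/N)/2$. So a monitorable class has VC dimension at most $2s$, and we may take $V\le2s$.

The negative half of the dichotomy applies to a much larger family of systems. A *relaxed scheme of capacity $m$* has a pilot of size $m$ and any values of $k$ and $n$. It sends each example to a random set of machines, whose law depends on $x$, and the recipients may see this set. Now $a_i(x)$ is the probability that the set contains $i$. Queries may be routed by a different rule. The only requirement is that an *overload*, meaning $n\mu(a_i)>2m$ for some $i$, has probability at most $1/16$. The replacement coupling applies without change.

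**Theorem 2.** *Let $\mathcal H$ be any concept class.*

*(a) If $\mathcal H$ has a $(1/4,\beta,s)$-monitor with $\beta\le1/4$, then for all $k$ and all $m\ge Csk^3$,*
$$R_{\mathcal H}(k,m)\le \frac{CV}{m}\,k^{-\beta^2/12}.$$

*(b) If $\mathcal H$ is not monitorable, then every relaxed scheme of capacity $m$ has worst-case error at least $1/(1536m)$.*

So one scheme that beats $1/(1536m)$, at one choice of parameters and with any replication, implies a polynomial gain for all $k$ without replication.

Part (b) also covers a query that selects $q$ machines and lets them pool their data. Regard each $q$-set as one machine of capacity $qm$. The error is then at least $1/(1536qm)$.

**Step 1: From a scheme to a monitor.** The next lemma with $\varepsilon=1/4$ proves (b). Its monitor simply watches the load of a random machine.

**Lemma 3.** *Let $0<\varepsilon\le1/4$. Suppose a relaxed scheme of capacity $m$ has worst-case error below $\varepsilon^2/(96m)$ and overload probability at most $\varepsilon/4$. Then $\mathcal H$ has an $(\varepsilon,\beta,m+n)$-monitor with $\beta=\varepsilon m/(4kn)$.*

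*Proof.* Simulate the scheme, and let $f$ be the classifier computed by the whole system with all its randomness fixed. Let $T=\{x:a_I(x)>U\}$, where $I\in[k]$ and $U\in[0,1]$ are independent and uniform.

Suppose both alternatives in Definition 2 fail for some $h,\mu,\nu$. Averaging over $U$ and $I$ gives

$$\mathbb E\sum_i|\nu(a_i)-\mu(a_i)|<k\beta=\frac{\varepsilon m}{4n}.$$

By Markov's inequality, the sum exceeds $m/n$ with probability at most $\varepsilon/4$. Together with the overload bound, this shows that with probability at least $1-\varepsilon/2$ every machine satisfies $n(\mu(a_i)+\nu(a_i))\le5m$.

Apply the replacement coupling to $(\mu,h)$ and $(\nu,h)$ with $t=\varepsilon/(24m)$, and draw the query from $\nu$. By (2), the two answers differ with probability at most

$$\varepsilon/2+mt+5mt=3\varepsilon/4 .$$

The first answer is wrong with probability greater than $\varepsilon$, so the second is wrong with probability greater than $\varepsilon/4$. On the realizable distribution $((1-t)\mu+t\nu,h)$, the scheme therefore has error greater than $t\varepsilon/4=\varepsilon^2/(96m)$. This is a contradiction. ∎

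**Step 2: From a monitor to a partition.** For (a), we apply the monitor recursively. Put $r=\lfloor\frac12\log_4k\rfloor$.

> **Algorithm 1: Dispatch from a monitor**
>
> 1. Train $f_0$ by running $\mathcal A$ on $\lfloor m/4\rfloor$ pilot examples. Divide the next $\lfloor m/4\rfloor$ examples into $r$ blocks, each of size at least $sk$.
> 2. Grow a tree of depth $r$ with root $\mathcal X$, using a fresh block at each level. If a node $v$ contains at least $s$ examples of the block, run the monitor on the first $s$ of them to get $(f,T)$. Split $v$ into four children by the sets $T$ and $\{f\ne f_0\}$. Otherwise make $v$ its own only child.
> 3. Apply Lemma 1 to $f_0$ and the at most $4^r\le\sqrt k$ leaves.

Fix $f_0$ and define $\lambda$ as in Lemma 1. Call a node $v$ *good* if $\mu(v)\ge1/k$ and $\lambda(v)\le\mu(v)/4$.

**Lemma 4.** *For a good node $v$, the children $v'$ satisfy*
$$\mathbb E\sum_{v'}\sqrt{\lambda(v')\mu(v')}\le(1-\beta^2/4)\sqrt{\lambda(v)\mu(v)}.$$

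*Proof.* We may assume $\lambda(v)>0$. The number of block examples in $v$ is binomial with mean at least $s$, so $v$ is split with probability at least $1/2$. If $v$ is not split, the sum is unchanged.

Condition on a split. Let $\mu_v$ and $\nu$ be the normalized restrictions of $\mu$ and $\lambda$ to $v$. The monitor receives $s$ independent examples from $(\mu_v,h)$. Let $\Delta$ be the total variation distance between the laws that $\mu_v$ and $\nu$ induce on the children.

We claim that $\mathbb E\Delta\ge\beta$. This is immediate if $\mathbb E|\nu(T)-\mu_v(T)|\ge\beta$. Otherwise $\mathbb E\nu(f\ne h)\le1/4$. Since $f_0\ne h$ almost surely under $\nu$, we get $\mathbb E\nu(f\ne f_0)\ge3/4$. On the other hand,

$$\mathbb E\mu_v(f\ne f_0)\le\mathbb E\mu_v(f\ne h)+\mu_v(f_0\ne h)\le1/2 .$$

Hence $\mathbb E\Delta\ge1/4\ge\beta$ in this case too.

Finally, the standard comparison of total variation with Hellinger affinity gives

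$$\sum_{v'}\sqrt{\nu(v')\mu_v(v')}\le\sqrt{1-\Delta^2}\le1-\Delta^2/2 .$$

By Jensen's inequality the expectation is at most $1-\beta^2/2$. Averaging over whether $v$ is split proves the lemma. ∎

**Step 3: Bounding the error.**

*Proof of Theorem 2(a).* Let $\Psi_j$ be the sum of $\sqrt{\lambda(v)\mu(v)}$ over the nodes at depth $j$ whose proper ancestors are all good. Lemma 4 gives

$$\mathbb E[\Psi_r\mid f_0]\le(1-\beta^2/4)^r\sqrt{\lambda(\mathcal X)}.$$

Every leaf not counted in $\Psi_r$ lies below a topmost node that is not good. These topmost nodes are disjoint, and there are at most $\sqrt k$ of them. Their total mass is therefore at most $k^{-1/2}+4\lambda(\mathcal X)$.

On the leaves counted in $\Psi_r$, use $\min\{x,y+z\}\le\sqrt{xy}+z$ in (1). On the other leaves, use the second term of the minimum. The error is at most

$$3\sqrt{V/m}\;\Psi_r+\frac{3V}m\Big(3k^{-1/2}+4\lambda(\mathcal X)\Big).$$

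Since $\mathbb E\lambda(\mathcal X)\le4V/m$, its expectation is at most

$$\frac Vm\Big(6e^{-\beta^2r/4}+9k^{-1/2}+\frac{48V}m\Big).$$

The claim follows from $r\ge(\ln k)/3-1$ and $V/m\le k^{-3}$. ∎

**Which classes are monitorable:** By Theorem 2(b), the upper bounds in Sections 4 and 5 show that the linear classes studied there are monitorable. The next proposition gives further examples of both kinds.

**Proposition 5.**

*(a) If $\mathcal H_1,\dots,\mathcal H_J$ are monitorable, then so is the class of all Boolean combinations $\phi(h_1,\dots,h_J)$ with $h_j\in\mathcal H_j$, defined where every $h_j$ is defined.*

*(b) Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. The class of concepts equal to $+1$ on one line and $-1$ elsewhere has VC dimension two and is not monitorable.*

*Proof.* Part (a) is proved in Appendix A.

For (b), the VC dimension is two because two points determine a line. Let $\mu$ be uniform on $\mathbb F_q^2$, and let $\nu_\ell$ be uniform on a uniformly random line $\ell$. Two independent points of $\ell$ coincide with probability $1/q$, and otherwise form a uniform pair of distinct points of the plane. So for every set $A$, the variable $\nu_\ell(A)$ has mean $\mu(A)$ and variance at most $1/q$.

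Suppose a $(1/4,\beta,s)$-monitor exists. Let $(f,T)$ be its output on $s$ uniform points that are all labeled $-1$. For every $\ell$, this law is within total variation distance $s/q$ of its output on correctly labeled points. In particular, $\mathbb E\mu(f=1)\le1/4+(s+1)/q$. By the variance bound, some line $\ell$ satisfies

$$\mathbb E|\nu_\ell(T)-\mu(T)|+\mathbb E|\nu_\ell(f=1)-\mu(f=1)|\le2q^{-1/2}.$$

As $q\to\infty$, the monitor's error under $\nu_\ell$ is at least $3/4-o(1)$, while the expected change in the mass of $T$ is $o(1)$. Both alternatives fail. ∎

## 4 Dispatch under a Margin

In this section we find the optimal exponent for large-margin separators. The class $\mathcal M_\gamma$ is defined on the unit balls of all the spaces $\mathbb R^N$. For a unit vector $w$ and $b\in\mathbb R$, it contains the concept $\operatorname{sign}(\langle w,x\rangle-b)$, defined where $|\langle w,x\rangle-b|\ge\gamma$. For $0<\gamma<1/2$, put

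$$\alpha=\tfrac12\arcsin(2\gamma),\qquad\tau=\tan^2\alpha=\frac{1-\sqrt{1-4\gamma^2}}{1+\sqrt{1-4\gamma^2}} .$$

**Theorem 6.** *For all $k\ge C_\gamma$,*
$$\frac{c_\gamma}{(\ln k)^{3/2}}\cdot\frac{k^{-\tau}}m\ \le\ R_{\mathcal M_\gamma}(k,m)\ \le\ C_\gamma(\ln k)^3\cdot\frac{k^{-\tau}}m .$$
*The lower bound holds for every $m$. The upper bound holds for $m\ge C_\gamma k^3$ and is attained in polynomial time.*

Let $\bar\Phi$ be the standard Gaussian tail. For $z,t\ge0$ we use the standard bounds

$$\frac{c\,e^{-z^2/2}}{1+z}\le\bar\Phi(z)\le\tfrac12e^{-z^2/2},\qquad \bar\Phi(z+t)\le e^{-zt}\bar\Phi(z).$$

For $\mathcal A$, we run the perceptron on the vectors $(x,1)$ in random order and stop after a uniformly random number of examples. The perceptron mistake bound gives the leave-one-out property with $V=\lceil4/\gamma^2\rceil$. (If $|b|>1$ the concept is constant, and the bound still holds.) Put $\xi=1/\ln k$ and $L=\sqrt{1+\xi}$.

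> **Algorithm 2: Dispatch under a margin**
>
> 1. Train $f_0$ by running $\mathcal A$ on $\lfloor m/4\rfloor$ pilot examples.
> 2. Scan the next $\lfloor m/4\rfloor$ examples, keeping a center $o_y$ for each label $y$. Call $(x,y)$ *far* if $o_y$ is undefined or $\|x-o_y\|>L$. On a far example, set $o_y\leftarrow x$ in the first case and $o_y\leftarrow o_y+\frac\xi8(x-o_y)$ in the second. Stop after a uniformly random number of examples.
> 3. Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^{N+1}$.
> 4. Given $x$, let $y=f_0(x)$. If $(x,y)$ is far, put $x$ in an overflow cell. Otherwise append a nonnegative coordinate to $(x-o_y)/L$ to get a unit vector $\tilde x$, and put $x$ in cell $(y,\arg\max_j\langle g_j,\tilde x\rangle)$.
> 5. Apply Lemma 1.

**Step 1: Centering.**

**Lemma 7.** *Each defined center satisfies $y(\langle w,o_y\rangle-b)\ge\gamma$. The overflow cell has expected mass at most $2/k$.*

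*Proof.* The center $o_y$ is a convex combination of examples with label $y$, which proves the first claim.

For $\sigma=\xi/8$ and $\|x-o\|^2>1+\xi$, we have

$$\|o+\sigma(x-o)\|^2=(1-\sigma)\|o\|^2+\sigma\|x\|^2-\sigma(1-\sigma)\|x-o\|^2\le\|o\|^2-\sigma\xi+4\sigma^2 .$$

The right side equals $\|o\|^2-\xi^2/16$. So any sequence of examples causes at most $2+32/\xi^2$ updates. Because the stopping time is uniform, a fresh example is far with probability at most $4(2+32/\xi^2)/m\le1/k$. Also, $f_0$ mislabels it with probability at most $4V/m\le1/k$. ∎

**Step 2: Concentrating the mistakes.** Fix $f_0$ and the centers. We now *flag* some cells. The flags depend on the target and are used only in the analysis.

**Lemma 8.** *Let $\delta=C_\gamma k^{-\tau}(\ln k)^3$. The cells $(y,j)$ can be flagged so that, over the choice of $g_1,\dots,g_k$:*

*(i) each cell is flagged with probability at most $\delta$;*

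*(ii) for each $x$ in the domain of $h$ and outside the overflow cell, with probability at least $1-\delta$ the cell of $x$ is flagged if and only if $f_0(x)\ne h(x)$.*

*Proof.* Fix a label $y$ whose center is defined, and let $u=(-yw,0)$. For $x$ with $f_0(x)=y$, write $\langle u,\tilde x\rangle=\sin\varphi$ with $|\varphi|\le\pi/2$. Put

$$s_0=\frac{y(\langle w,o_y\rangle-b)-\gamma}{L}.$$

Lemma 7 gives $s_0\ge0$. If $f_0$ is right at $x$, then $\sin\varphi\le s_0$. If it is wrong, then $\sin\varphi\ge s_0+2\gamma/L$.

If $s_0+2\gamma/L>1$, there are no wrong points, and we flag no cell with label $y$. Otherwise set

$$\alpha'=\tfrac12\arcsin(2\gamma/L),\qquad\psi=\arcsin s_0+\alpha' .$$

Since $\arcsin$ is superadditive on $[0,1]$, right points have $\varphi\le\psi-\alpha'$ and wrong points have $\varphi\ge\psi+\alpha'$. Also $\alpha'\le\psi\le\pi/2-\alpha'$.

Define $z$ by $\bar\Phi(z)=(\ln k)/k$, and put $z'=z/\cos\alpha'$. Flag cell $(y,j)$ when $\langle g_j,u\rangle\ge z'\sin\psi$. This has probability at most $\bar\Phi(z\tan\alpha')$.

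Now fix $x$. Write $u=\tilde x\sin\varphi+u'\cos\varphi$, where $u'$ is a unit vector orthogonal to $\tilde x$. Let $A_j=\langle g_j,\tilde x\rangle$ and $B_j=\langle g_j,u'\rangle$. These are independent standard Gaussians. Except with probability $1/k+ke^{-z'^2/2}$, we have

$$\max_jA_j\ge z\qquad\text{and}\qquad A_j^2+B_j^2<z'^2\ \text{ for all }j.$$

Assume this, and let $j$ be the maximizing index. Then $|B_j|<z\tan\alpha'$. Moreover $(A_j,B_j)=\varrho(\cos\chi,\sin\chi)$ with $\varrho<z'$ and $|\chi|<\alpha'$.

If $x$ is a right point, then $\varphi+\chi<\psi$, so
$$\langle g_j,u\rangle=\varrho\sin(\varphi+\chi)<z'\sin\psi .$$
If $x$ is a wrong point, then
$$\langle g_j,u\rangle\ge z\sin\varphi-z\tan\alpha'\cos\varphi=z'\sin(\varphi-\alpha')\ge z'\sin\psi .$$
In both cases the flag is correct.

It remains to estimate the probabilities. Let $\tau'=\tan^2\alpha'<1$, so that $z'^2=(1+\tau')z^2$. The tail bounds give $e^{-z^2/2}\le C(\ln k)^{3/2}/k$. Both probabilities are therefore at most $Ck^{-\tau'}(\ln k)^3$. Finally, $\tau'\ge\tau-C_\gamma/\ln k$. ∎

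*Proof of the upper bound in Theorem 6.* In (1), use the first term of the minimum on the unflagged cells $(y,j)$. By Lemma 8, the expected sum of these terms is at most $\delta\,\mathbb E\lambda(\mathcal X)\le4V\delta/m$.

Use the second term on the flagged cells and the overflow cell. Their expected number is at most $2k\delta+1$, and their expected mass is at most $\delta+4V/m+2/k$. The total error is $O(V\delta/m)$. ∎

**Step 3: Planting a rare class.** For the lower bound, we hide a few positive examples in a negative population. Write $(\mu,-1)$ for the distribution $\mu$ with all labels $-1$, and similarly $(\nu,+1)$.

**Lemma 9.** *Suppose $(\mu,-1)$ is realizable, and let $\nu_\theta$ be a random distribution with $\mathbb E_\theta\nu_\theta=\mu$. Suppose that for every $t$, the distribution $(1-t)(\mu,-1)+t(\nu_\theta,+1)$ is within total variation distance $\eta$ of a realizable one, on average over $\theta$.*

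*Take a balanced scheme with worst-case error $\mathrm{err}$, and run it on $(\mu,-1)$ independently of $\theta$. Let $\mathcal B$ be the event that its load bounds hold, and put $W_i=k\nu_\theta(a_i)$. Then for $0<u\le1/4$,*

$$2\,\mathrm{err}+(m+n+1)\eta\ \ge\ \frac1{4n}\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{i}uW_i\,e^{-2uW_i}\Big].\tag{3}$$

*Proof.* Apply the replacement coupling with $t=u/m$ and a query from $\nu_\theta$. Averaged over $\theta$, the query has law $\mu$ and is independent of the first run. So the first run answers $+1$ with probability at most $\mathrm{err}$.

Let $p$ be the probability that the answering machine sees the same data in both runs. The average error on the mixture is at least $t(p-\mathrm{err})$. It is also at most $\mathrm{err}+(m+n+1)\eta$. Hence the left side of (3) is at least $tp$. By (2),

$$p\ge(1-t)^m\,\mathbb E\sum_i\nu_\theta(a_i)\big(1-t(\mu(a_i)+\nu_\theta(a_i))\big)^n .$$

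We have $(1-t)^m\ge3/4$ and $t\nu_\theta(a_i)=uW_i/n$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, on $\mathcal B$ the last factor is at least $e^{-2u(2+W_i)}\ge e^{-1}e^{-2uW_i}$. The bound follows because $3/(4e)>1/4$. ∎

**Step 4: No rule concentrates better.** We use Borell's inequality [5] in the following form. Let $G,Y$ be $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$. If $A,B$ are $[0,1]$-valued functions with Gaussian means $\bar\Phi(z)$ and $\bar\Phi(\zeta)$, then

$$\mathbb E\,A(G)B(Y)\le\Pr(Z_1\ge z,\ Z_2\ge\zeta),$$

where $Z_1,Z_2$ are $\rho$-correlated standard Gaussian variables.

*Proof of the lower bound in Theorem 6.* Take $\rho$ slightly larger than $2\gamma$, and write $\rho=\sin2\omega$ with $\omega<\pi/4$. Let $\mu$ be uniform on the unit sphere in $\mathbb R^N$. Let $\theta=Y$, and let $\nu_Y$ be the conditional law of $G/\|G\|$ given $Y$.

Put $w=Y/\|Y\|$. As $N\to\infty$, the product $\langle w,x\rangle$ converges in probability to $0$ under $\mu$ and to $\rho$ under $\nu_Y$. Since $\rho/2>\gamma$, the concept with parameters $(w,\rho/2)$ shows that Lemma 9 applies with $\eta\to0$.

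Fix a rule that satisfies the load bounds, and fix a machine $i$. Write $\mu(a_i)=\bar\Phi(z)$. For large $k$ we have $z\ge1$, and $e^{-z^2/2}\ge2\bar\Phi(z)\ge1/k$. Write $\Pr(W_i\ge1)=\bar\Phi(\zeta)$. Apply Borell's inequality to $A(G)=a_i(G/\|G\|)$ and $B(Y)=\mathbf 1\{W_i\ge1\}$. This gives

$$\mathbb E\min\{W_i,1\}=\bar\Phi(\zeta)+k\,\mathbb E\,A(G)(1-B(Y))\ \ge\ \bar\Phi(\zeta)+k\Pr(Z_1\ge z,\ Z_2<\zeta).$$

If $\zeta\le z\tan\omega$, the first term is at least $\bar\Phi(z\tan\omega)$.

Otherwise, write $Z_2=Z_1\sin2\omega+Z\cos2\omega$, with $Z$ a standard Gaussian independent of $Z_1$. The event in the second term occurs whenever

$$z\le Z_1\le z+1/z\qquad\text{and}\qquad Z<-z\tan\omega-(\tan2\omega)/z .$$

Here we used $\sin2\omega-\tan\omega=\tan\omega\cos2\omega$. The first condition has probability at least $(1-e^{-1})\bar\Phi(z)\ge c/k$.

In both cases, the tail bounds give

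$$\mathbb E\min\{W_i,1\}\ge c_\gamma k^{-\tan^2\omega}/\sqrt{\ln k},$$

with a constant that is uniform for $\rho$ near $2\gamma$.

Average (3) over $u\in[1/(8k),1/4]$ with density $1/(u\ln 2k)$. For $0\le W\le k$,

$$\int_{1/(8k)}^{1/4}We^{-2uW}\,du=\tfrac12\big(e^{-W/(4k)}-e^{-W/2}\big)\ge c\min\{W,1\}.$$

Sum over the $k$ machines, use $\Pr(\mathcal B)\ge15/16$, and let $N\to\infty$. We obtain

$$\mathrm{err}\ge \frac{c_\gamma k^{-\tan^2\omega}}{m(\ln k)^{3/2}}.$$

Letting $\rho$ decrease to $2\gamma$ completes the proof. ∎

## 5 Dispatch in Fixed Dimension

In this section we obtain rates that are tight up to constant factors and need no margin. Let $\mathcal L_{d,J}$ be the class of concepts $\phi(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_J)$ on $\mathbb R^d$, where the $\ell_j$ are affine functions and $\phi$ is any Boolean function. A concept is undefined where some $\ell_j$ vanishes. The case $J=1$ gives halfspaces. Larger $J$ includes polytopes and decision trees with linear tests.

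**Theorem 10.** *Fix $d\ge2$ and $J\ge2$. The following hold for $m\ge(2k)^{C_d}$, with constants depending only on $d$ and $J$. The lower bounds hold for every $m$.*

*(a) $R_{\mathcal L_{d,1}}(k,m)=\Theta(k^{-1/\lfloor d/2\rfloor}/m)$.*

*(b) $R_{\mathcal L_{d,J}}(k,m)=\Theta(k^{-1/d}/m)$, and this is attained by a dispatch rule that ignores labels.*

*(c) Among balanced schemes whose dispatch rule ignores labels, the best worst-case error for $\mathcal L_{d,1}$ is $\Theta(k^{-1/d}/m)$.*

For $d\in\{2,3\}$, part (a) is the centralized rate $\Theta(1/n)$.

Call the convex hull of at most $C_d$ points a *body*. We use two theorems of Matoušek. Appendix B explains how these forms follow from the usual statements.

- **Shallow cutting lemma [19].** Let $Q$ be a nonempty bounded polytope defined by finitely many affine inequalities $g\ge0$, $g\in\Gamma$. Let $\pi$ be a distribution on $\Gamma$, and let $\kappa\ge1$. Then $Q$ is covered by at most $C_d\kappa^{\lfloor d/2\rfloor}$ bodies $\Delta$, each satisfying $\pi\{g:\min_\Delta g<0\}\le1/\kappa$.

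- **Partition theorem [18].** A multiset of $N\ge2k$ points can be split into at most $k$ parts of size at most $4N/k$, each contained in a body, so that every affine function takes both positive and negative values on at most $C_dk^{1-1/d}$ of these bodies.

For bounded $k$, the upper bounds follow from Lemma 1 with a single cell. We therefore assume that $k$ is large.

Let $\mu_S$ be the empirical distribution of the first half $S$ of the pilot. In both constructions below, every union of cells is a Boolean combination of $O_d(k)$ halfspaces. The family of all such combinations has VC dimension $k^{O_d(1)}$. So for $m\ge(2k)^{C_d}$, uniform convergence over this family gives

$$\mathbb E\sup_U|\mu(U)-\mu_S(U)|\le1/k .$$

Call a cell *bad* if $f_0$ is wrong at some point of it in the domain of $h$. The other cells have $\lambda(v)=0$. By (1), the error is at most

$$\frac{CV}{m}\Big(\frac1k+\mathbb E\sum_{v\text{ bad}}\Big(\mu_S(v)+\frac1k\Big)\Big).\tag{4}$$

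**Step 1: A partition that uses labels.**

*Proof of the upper bound in (a).* Put $\kappa=(k/C_d)^{1/\lfloor d/2\rfloor}$. For each label $y$ present in $S$, let $Q_y$ be the convex hull of the points with that label. Let $\Gamma_y$ be a finite system of inequalities defining $Q_y$.

For an ordered cover of $Q_y$ by at most $k$ bodies $\Delta_1,\Delta_2,\dots$, and for $g\in\Gamma_y$, define the loss

$$\sum_{j:\ \min_{\Delta_j}g<0}\Big(\mu_S\Big(\Delta_j\setminus\bigcup_{i<j}\Delta_i\Big)+\frac1k\Big).$$

The terms in parentheses sum to at most $2$ over all $j$. By the shallow cutting lemma, against any distribution on $\Gamma_y$ some cover has expected loss at most $2/\kappa$. Only finitely many loss vectors occur. The minimax theorem therefore gives a random cover whose expected loss is at most $2/\kappa$ for every $g\in\Gamma_y$.

Draw such a cover for each label and concatenate the lists. Put $x$ in the cell of the first body that contains it, and let $f_0(x)$ be the label of that body. The uncovered points form one more cell, of empirical mass zero, on which $f_0$ is arbitrary.

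Let the target be $\operatorname{sign}\ell$. The function $y\ell$ is nonnegative on $Q_y$. By Farkas' lemma and Carathéodory's theorem, it is a nonnegative constant plus a nonnegative combination of at most $d+1$ members of $\Gamma_y$. These members do not depend on the random cover.

If a cell with label $y$ is bad, then $y\ell$ is negative somewhere on its body, and so is one of these members. The expected sum in (4) is thus at most $4(d+1)/\kappa+1/k$. ∎

**Step 2: A partition that ignores labels.**

*Proof of the upper bounds in (b) and (c).* Apply the partition theorem to the points of $S$, obtaining parts $S_j\subseteq\Delta_j$. Call two points of $\mathbb R^d$ equivalent if they lie in the same bodies.

For each equivalence class that meets $S$, choose one of its sample points uniformly at random. If that point belongs to $S_j$, put the whole class in cell $v_j$. The remaining classes form one cell of empirical mass zero. Then $v_j\subseteq\Delta_j$ and $\mathbb E[\mu_S(v_j)\mid S]=|S_j|/|S|\le4/k$.

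On each nonempty $v_j$, let $f_0$ be the label of one of its sample points. This cell can be bad only if one of $\ell_1,\dots,\ell_J$ takes both signs on $\Delta_j$. That happens for at most $C_dJk^{1-1/d}$ indices, which do not depend on the random choices. So (4) is $O(k^{-1/d}/m)$, for every fixed $J\ge1$. The partition, and hence the dispatch rule, uses no labels. ∎

**Step 3: Lower bounds from product spaces.** The next lemma says that a rule with $k$ outcomes cannot concentrate the slices of a grid in all directions at once.

**Lemma 11.** *Let $x$ be uniform on $[M]^r$, and fix a rule whose loads are at most $2/k$. Let $I$ be the machine that receives $x$, and let $j\in[r]$ be independent and uniform. Put $W_{i,j}=k\,\mathbb E[a_i(x)\mid x_j]$. Then*
$$\Pr\big(W_{I,j}\le2(2k)^{1/r}\big)\ge\frac1{2r}.$$

*Proof.* The coordinates of $x$ are independent, so

$$\mathbb E\prod_{j=1}^rW_{I,j}\le\sum_{i=1}^k\mathbb E\prod_{j=1}^rW_{i,j}=\sum_{i=1}^k(k\mu(a_i))^r\le2^rk .$$

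With probability at least $1/2$ the product is at most $2^r\cdot2k$. In that case at least one factor is at most $2(2k)^{1/r}$. ∎

*Proof of the lower bounds in (a) and (b).* For (a), let $r=\lfloor d/2\rfloor$. Embed $[M]^r$ in $\mathbb R^{2r}\subseteq\mathbb R^d$ by mapping each coordinate to a vertex of a regular $M$-gon. Every slice $\{x_j=b\}$ is then cut off by one hyperplane. For (b), let $r=d$ and use the grid $[M]^d$ itself. Every slice is cut out by two hyperplanes.

Let $\mu$ be uniform on the grid, and let $\nu_\theta$ be uniform on a uniformly random slice. Lemma 9 applies with $\eta=1/M$. Drawing a slice and then a point of it gives a uniform point $x$ and an independent uniform direction $j$. The right side of (3) therefore equals

$$\frac u{4m}\,\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-2uW_{I,j}}\big].$$

Take $u=\frac14(2k)^{-1/r}$. By Lemma 11, this is at least $c_dk^{-1/r}/m$. Now let $M\to\infty$. ∎

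*Proof of the lower bound in (c).* Let $\mu$ be uniform on $[M]^d$, where $M=\lceil18dm(2k)^{1/d}\rceil$. Choose a uniformly random slice $\{x_j=b\}$. The two halfspaces $\operatorname{sign}(x_j-b\pm\frac12)$ differ exactly on this slice.

Run the scheme for both targets with the same unlabeled data and the same randomness. The rule ignores labels, so the routing is the same in both runs. Condition on the query lying in the slice, an event of probability $1/M$.

By Lemma 11 and balance, $W_{I,j}\le2(2k)^{1/d}$ with probability at least $1/(3d)$. Given the rule, the slice and $I$, machine $I$ receives $mW_{I,j}/M$ examples from the slice in expectation. The pilot contains $m/M$ such examples in expectation. So with probability at least

$$\frac1{3d}-\frac{3m(2k)^{1/d}}M\ge\frac1{6d},$$

the machine sees no example from the slice. It then gives the same answer in both runs and is wrong in one of them. The worst-case error is therefore at least $1/(12dM)$. ∎

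## 6 Conclusion

We have shown that data-dependent dispatch improves the worst-case error by a power of the number of machines or by at most a constant, and that monitorability decides which. For linear and piecewise linear classifiers we have determined the power. The optimal rules gather the mistakes of a common model on a few machines, and for halfspaces this requires the labels of the pilot.

Our results assume noiseless labels, and our upper bounds need $m$ to be polynomially large in $k$. It remains open whether monitorability has a description as a combinatorial dimension. It is also open how the exponents change when a training example may be routed by its own label.

## Appendix

### A Details from Section 3

*Proof of Proposition 5(a).* Put $\varepsilon=1/(20J)$. For large $k$ and $m$, the scheme of Theorem 2(a) satisfies the hypotheses of Lemma 3. So every $\mathcal H_j$ has an $(\varepsilon,\beta,s)$-monitor, and we may take the same $\beta$ and $s$ for all $j$.

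Draw $s$ points and run each monitor on each of their $2^s$ labelings. The resulting sets $\{f=1\}$ and $T$ generate a partition into $K=4^{J2^s}$ cells, some possibly empty. The new monitor outputs a uniformly random cell as its set. Its classifier $F$ labels each cell by majority vote on $CK/\varepsilon^2$ further examples.

Suppose the expected change in the mass of the random cell is less than $\min\{\beta,\varepsilon\}/K$. Then

$$\mathbb E\sum_v|\nu(v)-\mu(v)|<\min\{\beta,\varepsilon\}.\tag{5}$$

Let $(f_j,T_j)$ be the output of the $j$th monitor on the labeling given by $h_j$. The set $T_j$ is a union of cells, so (5) implies $\mathbb E\nu(f_j\ne h_j)\le\varepsilon$. Hence $G=\phi(f_1,\dots,f_J)$ has expected error at most $J\varepsilon$ under both $\mu$ and $\nu$.

The classifier $F$ minimizes empirical error among the at most $2^K$ classifiers that are constant on cells, and $G$ is one of these. So $F$ has expected error at most $(J+1)\varepsilon$ under $\mu$. It follows that $\mathbb E\mu(F\ne G)\le(2J+1)\varepsilon$, and (5) then gives $\mathbb E\nu(F\ne G)\le(2J+2)\varepsilon$. The expected error of $F$ under $\nu$ is therefore at most $(3J+2)\varepsilon\le1/4$. ∎

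### B Details from Section 5

The theorems in [18, 19] use simplices that may be unbounded, and they are usually stated for input in general position. Intersecting the closed simplices with a large box turns them into bodies. Degenerate input is handled by taking limits.

For the partition theorem, perturb the points into general position and let the perturbation tend to zero. Along a subsequence, the partition is constant and the vertices of the bodies converge. An affine function that takes both signs on a limit body also does so on the nearby bodies, so the bound persists.

For the shallow cutting lemma, first let $\pi$ be rational. Replace each $g$ by a number of copies proportional to $\pi(g)$, and perturb the copies generically so that they are positive on $Q$. The cell where all copies are positive is the zero level of their arrangement. The lemma in [19] covers it by $O_d(\kappa^{\lfloor d/2\rfloor})$ simplices, each with interior crossed by at most a $1/\kappa$ fraction of the hyperplanes.

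Discard the simplices whose interiors miss that cell. The remaining closed simplices still cover it, and a copy that is negative somewhere on one of them must cross its interior. Now pass to a limit as before. The same compactness argument extends the statement from rational $\pi$ to all $\pi$.
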